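\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Sharp bounds, independent of the horizon, on simple switchings of time optimal controls in a ball for generic ODEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We count switching points of time optimal controls for $x'=f(x)+G(x)u$, where $x\in\R^n$, $u$ lies in the unit ball of $\R^m$, and $2\le m<n$. For each smooth $G$ of rank $m$ and a Baire generic smooth $f$, every optimal trajectory has at most $(2n-2)/(m-1)$ simple switching points (first order zeros of the switching function), however long it lasts. If it ends at the origin, it has at most $(n-1)/(m-1)$. The integer parts of both numbers are sharp for constant $G$. Degenerate zeros are allowed in this theorem, but are not counted. For two classes of systems we count all switching points: the same bounds hold for feedback linearizable systems with a generic feedback term, and for generic linear systems the sharp bound is the integer part of $(n-2)/(m-1)$.
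\end{abstract}

\noindent\textbf{Keywords.} Time optimal control, switching points, generic systems, Fuller phenomenon
\vskip 5pt
\noindent\textbf{AMS Subject Classifications.} 49K15, 49N60, 93C15

\section{Introduction}

{\bf Notation.} We write $|\cdot|$ for Euclidean norms, $B_1(0)$ for the closed unit ball of $\R^m$, and $[s]$ for the integer part of $s$. Spaces of smooth maps, such as $\mathcal F\triangleq C^\infty(\R^n;\R^n)$, carry the topology of locally uniform convergence of all derivatives. A property is \emph{generic} if it holds outside a meagre set. We abbreviate $\sum_i\theta_i\phi_i$ to $\theta\cdot\phi$.

\vskip 5pt
\noindent{\bf Control problem.} Given a drift $f\in\mathcal F$, consider the system
\begin{equation}\label{sys}
x'=f(x)+G(x)u,\qquad u\ \mbox{measurable},\quad u(t)\in B_1(0).
\end{equation}
A trajectory $x:[0,T]\to\R^n$ is \emph{optimal} if no trajectory joins $x(0)$ to $x(T)$ in less time. By the maximum principle (see \cite{AS}), there is then a nowhere vanishing $p:[0,T]\to\R^n$ such that, almost everywhere,
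\begin{equation}\label{pmp}
p'=-D_x(f+Gu)^\top p,\qquad u\cdot h=|h|,\qquad\mbox{where }h\triangleq G(x)^\top p.
\end{equation}
A solution $z=(x,p)$ of \eqref{sys}--\eqref{pmp} with $p\ne0$ is called an \emph{extremal}, and $h$ is its \emph{switching function}. The extremal is called optimal if $x$ is optimal. We will use the following standard facts.
\begin{enumerate}
\item[($\mathbf a_1$)] The function $H\triangleq p\cdot f(x)+|h|$ is constant along an extremal. On a \emph{regular} interval, that is, one where $h\neq0$, we have $u=h/|h|$, and $z$ follows the smooth Hamiltonian flow $\Gamma^t_f$ of $H$.
\item[($\mathbf a_2$)] An optimal trajectory is injective, and its subarcs are optimal.
\item[($\mathbf a_3$)] Let $g_i$ be the columns of $G$, and put $a_i\triangleq p\cdot[f,g_i]$ and $\Omega_{ij}\triangleq p\cdot[g_j,g_i]$. Then $\Omega$ is skew-symmetric and $h'=a(z)+\Omega(z)u$.
\end{enumerate}

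\noindent{\bf Assumption.} We always suppose:
\begin{itemize}
\item[$(\mathbf H)$] \emph{$2\le m<n$, and $G:\R^n\to\R^{n\times m}$ is smooth and has rank $m$ everywhere.}
\end{itemize}
Thus $\Sigma\triangleq\{(x,p):p\ne0,\ G(x)^\top p=0\}$ is a manifold of dimension $2n-m$.

\vskip 5pt
\noindent{\bf Motivations.} The objects to be counted are the following.
\begin{definition}
A switching point of an extremal is a time $\tau\in(0,T)$ at which every representative of $u$ is discontinuous. It is necessarily a zero of $h$. A zero $\tau\in(0,T)$ of $h$ is a simple switching point if $|h(t)|\ge c|t-\tau|$ near $\tau$ for some $c>0$. (The control does jump there; see Lemma \ref{simple}.)
\end{definition}

Qin, Wang and Yu \cite{QWY} asked how many switching points an optimal control has. For $x'=Ax+Bu$, they proved that there are at most $\mathrm q_{A,B}-1$ in each open interval of length $\mathrm d_A=\min\{\pi/|\mathrm{Im}\,\lambda|:\lambda\in\sigma(A)\}$. Here $\mathrm q_{A,B}$ is the largest dimension of the $A$-cyclic subspace of a column of $B$, and it equals $n$ for generic pairs. Unless $\sigma(A)\subset\R$, the resulting bound grows linearly with $T$.

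For nonlinear systems, Agrachev and Biolo \cite{AB} described the extremal flow near one simple switching point. Caillau, F\'ejoz, Orieux and Roussarie \cite{CFOR} stratified this flow for $m=2$. They also bounded the number of switchings in problems of space mechanics, in terms of the transfer time. Boarotto, Chitour and Sigalotti \cite{BCS} proved that, for even $m$ and generic systems with independent vector fields, the switching set is countable and has finite Cantor--Bendixson rank. This leaves open whether simple switching points can accumulate, as in Fuller's phenomenon.

When $m=1$, neither the growth nor the accumulation can be perturbed away. Oscillatory linear systems switch a number of times proportional to $T$ (see \cite{DOM}). In high dimension, Kupka \cite{K} found open sets of systems having extremals with accumulating switching points. We show that optimal controls behave in the opposite way as soon as $m\ge2$.

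\vskip 5pt
\noindent{\bf Main results.} The first result treats general systems.

\begin{theorem}\label{T1}
Assume $(\mathbf H)$.
\begin{description}
\item[$(i)$] For generic $f\in\mathcal F$, every optimal extremal of \eqref{sys}, with any endpoints and any duration, has at most
$$\Big[\frac{2n-2}{m-1}\Big]$$
simple switching points. If $x(T)=0$, it has at most $\big[\frac{n-1}{m-1}\big]$.
\item[$(ii)$] If $G$ is constant, both bounds are sharp. For each of them there is a nonempty open set of drifts having an optimal extremal of the corresponding kind with at least that many simple switching points.
\end{description}
\end{theorem}

We comment on the scope of this theorem and on its proof.
\begin{enumerate}
\item[($\mathbf b_1$)] For generic $f$, simple switching points of an optimal control never accumulate, whatever the dimension. No bracket condition is assumed, and abnormal extremals ($H=0$) are included.
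\item[($\mathbf b_2$)] The extremal may also have degenerate zeros of $h$, for instance singular arcs. We prove nothing about the number of discontinuities at such zeros. If $G\equiv B$ and $\mathrm{rank}(B,Df(x)B)=n$ along the trajectory, then all zeros are simple, and all switching points are counted.
\item[($\mathbf b_3$)] Up to time shifts and scaling, regular extremals depend on $2n-2$ parameters, and a zero of $h$ imposes $m-1$ conditions (for $m=2$, compare \cite{CFOR}). The difficulty is that extremals may branch at degenerate zeros, so that new parameters might appear between two simple switching points. We use optimality to show that there is no net gain of parameters, without describing the degenerate zeros at all. This step draws on ideas from Mather's graph theorem \cite{Ma}, Minty's parametrization of monotone sets \cite{Mi}, and the dimension count for minimizing measures by Bernard and Contreras \cite{BC}.
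\end{enumerate}

The second result counts all switching points of feedback linearizable systems.

\begin{theorem}\label{T2}
Let $2\le m<n$, let $(A,B)$ be any controllable pair with $\mathrm{rank}\,B=m$, and let $R:\R^n\to GL_m(\R)$ be smooth. For generic $\varphi\in C^\infty(\R^n;\R^m)$, every time optimal control of
\begin{equation}\label{fl}
x'=Ax+B\big(\varphi(x)+R(x)u\big)
\end{equation}
is smooth and of norm one on $(0,T)$ outside at most $\big[\frac{2n-2}{m-1}\big]$ points. If $x(T)=0$, this number can be replaced by $\big[\frac{n-1}{m-1}\big]$.
\end{theorem}

For example, take $y''=F(y,y')+u$ with $y\in\R^3$ and a generic force $F$. An optimal thrust is then discontinuous at most five times, and at most twice if the target is $y=y'=0$. We do not know whether the bounds of Theorem \ref{T2} are sharp within the class \eqref{fl}.

The third result answers the counting question of \cite{QWY} for generic linear systems.

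\begin{theorem}\label{T3}
Let $2\le m<n$ and $N_0\triangleq\big[\frac{n-2}{m-1}\big]$.
\begin{description}
\item[$(i)$] For $(A,B)$ outside a meagre set of measure zero, and for every $p_0\ne0$, the function $B^\top e^{A^\top t}p_0$ has at most $N_0$ real zeros. Hence every time optimal control of $x'=Ax+Bu$ has at most $N_0$ switching points.
\item[$(ii)$] For $(A,B)$ in a nonempty open set, some time optimal control steering to the origin has at least $N_0$ switching points.
\end{description}
\end{theorem}

Two comments relate this to \cite{QWY}.
\begin{enumerate}
\item[($\mathbf c_1$)] By duality, $(i)$ says that the ranges of $e^{At_1}B,\dots,e^{At_N}B$ span $\R^n$ for any $N>N_0$ distinct instants. For generic pairs, the restriction to a window of length $\mathrm d_A$ therefore disappears.
\item[($\mathbf c_2$)] Let $\tilde{\mathrm q}_{A,B}$ be the least $j$ for which $(B,\dots,A^{j-1}B)$ has maximal rank. Note ($\mathbf c_4$) of \cite{QWY} asks whether $\tilde{\mathrm q}_{A,B}$ can replace $\mathrm q_{A,B}$ in their bound. Subsection \ref{exlin} shows that it cannot.
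\end{enumerate}

\noindent{\bf Plan of the paper.} The upper bounds are proved in Section \ref{proofs}. The examples of Section \ref{examples} prove the sharpness statements. The Appendix contains the local analysis of a simple switching point.

\section{Proofs of main results}\label{proofs}

\subsection{Proof of Theorem \ref{T1} $(i)$}

Four lemmas precede the proof. The first turns a parameter count into a genericity statement.

\begin{lemma}\label{count}
Let $\mathcal X$ be a separable Fr\'echet space, $\mathcal E$ a Borel subset of a Polish space, and $\pi:\mathcal E\to\mathcal X$ continuous. Suppose that for each $\bar e\in\mathcal E$ there are an open neighbourhood $\mathcal U$ of $\bar e$ in $\mathcal E$, elements $\phi_1,\dots,\phi_K\in\mathcal X$, a nonempty open set $\mathcal S\subset\R^{K'}$ (with $K'\ge0$) and a map $\Pi:\mathcal U\times\mathcal S\to\R^D$ with $D<K+K'$, such that
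\begin{equation}\label{crit}
|\theta|+|\tilde s-s|\le C|\Pi(\tilde e,\tilde s)-\Pi(e,s)|\quad\mbox{whenever }\ \pi(\tilde e)-\pi(e)=\theta\cdot\phi .
\end{equation}
Then $\pi(\mathcal E)$ is meagre.
\end{lemma}

\begin{proof}
Taking $(\tilde e,\tilde s)=(e,s)$ shows that the $\phi_i$ are independent. Fix $f\in\mathcal X$ and put $\Theta\triangleq\{\theta:f+\theta\cdot\phi\in\pi(\mathcal U)\}$. By \eqref{crit}, $\Theta\times\mathcal S$ is the image of a subset of $\R^D$ under a Lipschitz map, and this map extends to $\R^D$. So $\Theta\times\mathcal S$ lies in a $\sigma$-compact null set. It is thus meagre, and so is $\Theta$.

The set $\pi(\mathcal U)$ is analytic, hence has the Baire property \cite[(21.6)]{Ke}. Split $\mathcal X$ into $\mathrm{span}\{\phi_i\}$ and a closed complement. The Kuratowski--Ulam theorem \cite[(8.41)]{Ke} says that a set with the Baire property and meagre sections is meagre. Hence $\pi(\mathcal U)$ is meagre. Countably many sets $\mathcal U$ cover $\mathcal E$.
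\end{proof}

Condition \eqref{AB} below is that of \cite[Theorem 3.4]{AB}, where the one-sided limits of $u$ were found. The full extremal flow need not be Lipschitz, but the extremals passing through $\Sigma$ do form a Lipschitz family. The proof is in the Appendix.

\begin{lemma}\label{simple}
$(i)$ A zero $\tau\in(0,T)$ of $h$ is simple if and only if $\zeta=z(\tau)$ satisfies
\begin{equation}\label{AB}
a(\zeta)+\Omega(\zeta)v\ne0\quad\mbox{for all }v\in B_1(0).
\end{equation}
In this case $u$ has two different one-sided limits at $\tau$.

$(ii)$ Let $\bar\zeta\in\Sigma$ satisfy \eqref{AB} for the drift $\bar f$. There are $\sigma_0,C>0$ with the following property. Let $\sigma\le\sigma_0$, let $f$ be near $\bar f$, and let $z,\tilde z$ be extremals of $f$ on $[-\sigma,\sigma]$ with $z(0),\tilde z(0)\in\Sigma$ near $\bar\zeta$. Then
$$|h(z(t))|\ge|t|/C,\qquad|\tilde z(t)-z(t)|\le C|\tilde z(0)-z(0)|\qquad(|t|\le\sigma).$$
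\end{lemma}

The next lemma provides perturbations that can be read off from the two ends of a regular arc.

\begin{lemma}\label{pert}
Let $\bar z$ be an optimal extremal of $\bar f$ on $[0,T]$, regular on $[\alpha,\beta]$. There are $\phi_1,\dots,\phi_{2n-2}\in\mathcal F$, vanishing near $\bar x([0,T]\setminus(\alpha,\beta))$, such that
$$|\theta|+|\tilde t-t|\le C\big(|\tilde z_0-z_0|+|\Gamma^{\tilde t}_{f+\theta\cdot\phi}(\tilde z_0)-\Gamma^t_f(z_0)|\big)$$
for $f$ near $\bar f$, small $\theta$, $z_0,\tilde z_0$ near $\bar z(\alpha)$, and $t,\tilde t$ near $\beta-\alpha$.

Suppose in addition that no nonzero solution $q$ of the adjoint equation in \eqref{pmp} along $(\bar x,\bar u)$ satisfies $G^\top q=0$ on an interval. Then one can take $\phi_i=G\varphi_i$.
\end{lemma}

\begin{proof}
We drop the bars. By ($\mathbf a_2$), there is a coordinate neighbourhood $O$ which meets the trajectory only in a straight segment $x(I)$, where $I\subset(\alpha,\beta)$ is an open interval and $x'\ne0$ on $I$. Let $\mathcal V$ be the space of first variations of $\Gamma^{\beta-\alpha}_f(z(\alpha))$ produced by perturbations $\phi$ with compact support in $O$. For the second assertion, allow only $\phi=G\varphi$.

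Let $\xi=(\xi_x,\xi_p)$ solve the linearized Hamiltonian system along $z$. By variation of constants, $\xi(\beta)$ is symplectically orthogonal to $\mathcal V$ exactly when
\begin{equation}\label{orth}
\int_I d\big(p\cdot\phi(x)\big)\,\xi\,dt=0\quad\mbox{for all allowed }\phi.
\end{equation}
This holds for $\xi=z'$. Conversely, suppose that it holds. For $\phi=G\varphi$ it reads
$$\int_I\big((dh\,\xi)\cdot\varphi(x)+h\cdot D\varphi(x)\xi_x\big)dt=0.$$
Taking $\varphi$ that vanish on the segment, and using $h\ne0$, we get $\xi_x=\gamma(t)x'$ on $I$. Integration by parts then gives $dh\,\xi=(\gamma h)'$. So the variation of $u=h/|h|$ is $\gamma u'$, and the linearized state equation becomes $\xi_x'=\gamma x''$. Hence $\gamma$ is constant.

It follows that $\xi-\gamma z'=(0,q)$ on $I$, where $G^\top q=0$ and $q$ solves the adjoint equation. Under the additional hypothesis, $q=0$. If all $\phi$ are allowed, \eqref{orth} gives $\int_Iq\cdot\phi(x)\,dt=0$, and again $q=0$.

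Thus $\dim\mathcal V=2n-1$. Choose $2n-2$ perturbations whose variations, together with $z'(\beta)$, are independent. Then $(z_0,\theta,t)\mapsto(z_0,\Gamma^t_{f+\theta\cdot\phi}(z_0))$ is an immersion at the reference point. Its differential is continuous in all variables and in $f$, which gives the estimate.
\end{proof}

Part $(ii)$ of the last lemma is an analogue, for regular arcs, of the generic corank one property of singular trajectories in \cite{CJT}.

\begin{lemma}\label{gen}
There is a dense $G_\delta$ set $\mathcal G\subset\mathcal F$ whose elements have the following properties.
\begin{description}
\item[$(i)$] The restriction of $H$ to $\Sigma$ has no critical point.
\item[$(ii)$] Let an extremal be regular on an interval where $x$ is not constant. If $q$ solves the adjoint equation there, with $G^\top q$ parallel to $u$, then $q$ is a multiple of $p$.
\end{description}
\end{lemma}

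\begin{proof}
$(i)$ At a critical point of $p\cdot f(x)$ on $\Sigma$, there is a Lagrange multiplier $c\in\R^m$ such that $f+Gc=0$, $p^\top D_x(f+Gc)=0$ and $p^\top G=0$. Then $0$ is a critical value of $(x,c)\mapsto f(x)+G(x)c$. For each compact set, the absence of critical zeros of this map in that set is an open condition on $f$. It is dense, by Sard's theorem, since we may add small constants to $f$.

$(ii)$ Where $h\ne0$, the triple $w=(x,p,q)$ solves a smooth ODE in $\R^{3n}$. Put $\Psi(w)\triangleq G^\top q\wedge h$. Fix a rational $T>0$. Let $\mathcal E$ be the set of pairs $(f,w(0))$ such that $x'(0)\ne0$, $p(0)\wedge q(0)\ne0$, and the solution exists on $[0,T]$ with $h\ne0$ and $\Psi\equiv0$. This set is Borel. It suffices to show that its projection to $\mathcal F$ is meagre.

Fix an element of $\mathcal E$. Since $m\ge2$, there are $\nu\in\R^n$ and $T_0\in(0,T]$ such that $\nu\cdot x'>0$ and $G^\top\nu\wedge h\neq0$ on $[0,T_0]$. Let $K=3n+1$ and $0<t_1<\dots<t_K<T_0$. Choose $\psi_i$ with $p(t_i)\cdot\psi_i=0$ and $q(t_i)\cdot\psi_i=1$, and $\chi\in C_c^\infty(\R)$ with $\chi(0)=1$. Set
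$$\phi_i(y)\triangleq\chi\big(\nu\cdot(y-x(t_i))/\varepsilon\big)\psi_i.$$
The forcing term that $\phi_i$ adds to the linearized ODE is
$$\big(\chi\psi_i,\ -\varepsilon^{-1}\chi'\,(\psi_i\cdot p)\nu,\ -\varepsilon^{-1}\chi'\,(\psi_i\cdot q)\nu\big).$$
On $[0,T_0]$ it is bounded in $L^1$ and supported in $|t-t_i|\le C\varepsilon$. So, for small $\varepsilon$, it does not affect $w(t_j)$ for $j<i$. The variation of $w(t_i)$ tends to $(0,0,-\nu/(\nu\cdot x'(t_i)))$ as $\varepsilon\to0$. Hence some component $\Psi_i$ of $\Psi$ has a nonzero variation at $t_i$.

The Jacobian of $(\Psi_i(w(t_i)))_{i\le K}$ with respect to $\theta$ is thus triangular and invertible. This vector vanishes on $\mathcal E$. Therefore \eqref{crit} holds locally, with $\Pi=w(0)$, $D=3n$ and $K'=0$, and Lemma \ref{count} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1} $(i)$]
Fix $N$ with $N(m-1)>2n-2$, and put $J\triangleq N-1$. An extremal can be shortened slightly without losing any of $N$ given switching points, so we may also fix a rational duration $T$.

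Let $\mathcal E$ be the set of
$$e=(f,z,u,\tau_1,\dots,\tau_N)\in\mathcal G\times C([0,T];\R^{2n})\times L^1(0,T;\R^m)\times(0,T)^N$$
such that $z$ is an optimal extremal of $f$ with control $u$, the times $\tau_1<\dots<\tau_N$ are simple switching points, and $|p(\tau_1)|=1$. This set is Borel. Indeed, \eqref{sys}--\eqref{pmp} are closed conditions, and \eqref{AB} is open. Failure of optimality means that, for some integer $k$, a trajectory in $\{|x|\le k\}$ joins $x(0)$ to $x(T)$ in time at most $T-1/k$. For each $k$ this is a closed condition, by weak compactness of controls.

We verify the hypothesis of Lemma \ref{count}, with $\pi(e)=f$, at a point $\bar e\in\mathcal E$. The neighbourhoods $\mathcal U$ and $\mathcal S$ will be shrunk several times; this does not increase the constants.

\vskip 5pt
\noindent{\it Step 1. We cut the trajectory and choose the perturbations.}

Take $\sigma>0$ so small that the intervals $[\bar\tau_j-4\sigma,\bar\tau_j+4\sigma]$ are disjoint and lie in $(0,T)$, and that $4\sigma\le\sigma_0$ in Lemma \ref{simple} at each $\bar z(\bar\tau_j)$. Let $s=(s_0,s_1^+,s_1^-,\dots,s_J^+,s_J^-)$ range over a small neighbourhood $\mathcal S$ of $\bar s=(1,\sigma,\dots,\sigma)$. Given $(e,s)\in\mathcal U\times\mathcal S$, replace $p$ by $s_0p$ and put
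$$\alpha_j\triangleq\tau_j+\sigma+s_j^+,\qquad\beta_j\triangleq\tau_{j+1}-\sigma-s_j^-\qquad(1\le j\le J).$$
We call $[\tau_j-\sigma,\tau_j+\sigma]$ the \emph{corners}, $[\tau_j+\sigma,\alpha_j]$ and $[\beta_j,\tau_{j+1}-\sigma]$ the \emph{links}, and $[\alpha_j,\beta_j]$ the \emph{gaps}. The links are regular. Nothing is assumed about the zeros of $h$ in the gaps.

Apply Lemma \ref{pert} to each of the $2J$ links of $(\bar e,\bar s)$. This gives $K=2J(2n-2)$ independent fields $\phi_i$, each vanishing near the corners, the gaps and the other links. We have $K'=2J+1$.

Define the gap data $\Delta(e,s)\triangleq(X,P,Y,Q,L,H)\in\R^{4nJ+2}$ by
$$(X_j,P_j)\triangleq z(\alpha_j),\qquad(Y_j,Q_j)\triangleq z(\beta_j),\qquad L\triangleq\sum_j(\beta_j-\alpha_j),$$
where $H$ is the value of the Hamiltonian. Let $M_j$ be the derivative at $X_j$ of the flow of \eqref{sys} over $[\alpha_j,\beta_j]$ with the control $u$. Then $M_j^\top Q_j=P_j$, and $M_j$ is continuous in $(e,s)$.

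\vskip 5pt
\noindent{\it Step 2. We show that if $y$ and $l$ are small, and $Y_J+y$ is reachable from $x(0)$ in time $\beta_J+l$, then}
\begin{equation}\label{one}
Q_J\cdot y-Hl\le C(|y|^2+l^2).
\end{equation}

Put $t_*\triangleq\beta_J+\sigma$. The extremal is regular on a neighbourhood of $[\beta_J,t_*]$. For smooth functions $v_1,\dots,v_{n-1}$ with values in $\R^m$, let $E(y,t,c,\mu)$ be the state at time $t_*+t$ reached from $Y_J+y$ at time $\beta_J$ with the control
$$(1-\mu)\frac{u+c\cdot v}{|u+c\cdot v|}.$$
The map $E$ is smooth near $0$, with $C^2$ bounds that are uniform in $(e,s)$, and
\begin{equation}\label{dE}
p(t_*)\cdot dE(0)(y,t,c,\mu)=Q_J\cdot y+Ht-\mu\int_{\beta_J}^{t_*}|h|.
\end{equation}
A covector which annihilates $\partial_cE(0)$ for all choices of $v$ extends to an adjoint solution $q$ with $G^\top q$ parallel to $u$. By Lemma \ref{gen} $(ii)$, we can thus fix the $v_i$ so that $\partial_cE(0)$ has range $p(t_*)^\perp$ at $(\bar e,\bar s)$. Then $\partial_{(c,\mu)}E(0)$ is invertible, uniformly for nearby $(e,s)$.

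Solve $E=x(t_*)$ for $(c,\mu)$ as a function of $(y,t)$. By \eqref{dE},
$$\mu\int_{\beta_J}^{t_*}|h|=Q_J\cdot y+Ht+O(|y|^2+t^2).$$
If $\mu\ge0$ for some small $t<-l$, then the control is admissible and $x(t_*)$ is reached before time $t_*$. This contradicts optimality. By continuity, $\mu\le0$ at $t=-l$, which gives \eqref{one}.

\vskip 5pt
\noindent{\it Step 3. We insert the gaps of one extremal into another.}

Let $(e,s),(\tilde e,\tilde s)\in\mathcal U\times\mathcal S$ satisfy $\tilde f-f=\theta\cdot\phi$. Write $\delta X=\tilde X-X$, and so on. Put
$$\varrho\triangleq|\delta X|+|\delta Y|,\qquad\tilde w_j\triangleq\delta Y_j-\tilde M_j\delta X_j,\qquad\tilde r_j\triangleq\delta P_j-\tilde M_j^\top\delta Q_j.$$
Note that $\tilde M_j^\top Q_j=P_j+\tilde r_j$.

In the control $u|_{[0,\beta_J]}$, replace each piece $u|_{[\alpha_j,\beta_j]}$ by $\tilde u|_{[\tilde\alpha_j,\tilde\beta_j]}$. The new control has duration $\beta_J+\delta L$. Apply it from $x(0)$, with the drift $f$. Let $X_j+y_j$ and $Y_j+y_j^*$ be the states at the beginning and at the end of the $j$-th inserted piece, so that $y_1=0$. Since $f=\tilde f$ near the gaps, Taylor's formula gives, by induction on $j$,
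$$y_j^*=\tilde w_j+\tilde M_jy_j+O(\varrho^2),\qquad|y_{j+1}|\le C|y_j^*|,\qquad P_{j+1}\cdot y_{j+1}=Q_j\cdot y_j^*+O(\varrho^2).$$
Hence $|y_j|+|y_j^*|\le C(|\tilde w|+\varrho^2)$, and
\begin{equation}\label{tele}
Q_j\cdot y_j^*=Q_j\cdot\delta Y_j+(P_j+\tilde r_j)\cdot(y_j-\delta X_j)+O(\varrho^2).
\end{equation}
Sum over $j$, and apply \eqref{one} with $y=y_J^*$ and $l=\delta L$. We obtain
\begin{equation}\label{splice}
Q\cdot\delta Y-P\cdot\delta X-\tilde r\cdot\delta X-H\delta L\le C\big(|\tilde r||\tilde w|+\varrho^2+|\delta L|^2\big).
\end{equation}

\vskip 5pt
\noindent{\it Step 4. We find a linear map $\Lambda:\R^{4nJ+2}\to\R^{2nJ+1}$ such that, for all pairs as in Step 3,}
\begin{equation}\label{half}
|\delta\Delta|\le C|\Lambda\,\delta\Delta|.
\end{equation}

Using the reference matrices, put $w_j\triangleq\delta Y_j-\bar M_j\delta X_j$ and $r_j\triangleq\delta P_j-\bar M_j^\top\delta Q_j$. These are fixed linear functions of $\delta\Delta$. Let $\varepsilon$ be the supremum of $\max_j|M_j-\bar M_j|$ over $\mathcal U\times\mathcal S$.

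Add \eqref{splice} to the inequality obtained by exchanging the two extremals. Up to $O(\varepsilon|\delta\Delta|^2)$, the sum of the left sides is
$$\delta H\delta L-\delta Q\cdot\delta Y+\delta P\cdot\delta X-2r\cdot\delta X=\delta H\delta L-\delta Q\cdot w-r\cdot\delta X.$$
So there is $C_0$, independent of $\varepsilon$, such that $\mathcal Q(\delta\Delta)\le C\varepsilon|\delta\Delta|^2$, where
$$\mathcal Q(\delta\Delta)\triangleq\delta H\delta L-\delta Q\cdot w-r\cdot\delta X-C_0\big(|r||w|+|\delta X|^2+|w|^2+|\delta L|^2\big).$$
For $\kappa>0$, define
$$\Lambda\,\delta\Delta\triangleq\big(\delta X+\kappa r,\ \ w+\kappa^2\delta Q,\ \ \delta L-\kappa^2\delta H\big).$$
On $\ker\Lambda$ we have
$$\mathcal Q=(\kappa-C_0\kappa^2)|r|^2+(\kappa^2-C_0\kappa^4)\big(|\delta Q|^2+|\delta H|^2\big)-C_0\kappa^2|r||\delta Q|.$$
Fix $\kappa$ small. Then this is positive unless $r$, $\delta Q$ and $\delta H$ all vanish, that is, unless $\delta\Delta=0$. The function $\mathcal Q$ is continuous and homogeneous of degree two. By compactness, there is $c>0$ such that $\mathcal Q(\xi)\ge c|\xi|^2$ whenever $|\Lambda\xi|\le c|\xi|$. Shrinking $\mathcal U\times\mathcal S$ until $C\varepsilon<c$, we get \eqref{half}.

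\vskip 5pt
\noindent{\it Step 5. We count the parameters.}

Let $\zeta_j\triangleq z(\tau_j)\in\Sigma$. By Lemma \ref{gen} $(i)$, there is a map $\chi_j$, with values in $\R^{2n-m-1}$, which together with the Hamiltonian of $\bar f$ forms a chart of $\Sigma$ near $\bar\zeta_j$. The drifts $f$ and $\tilde f$ are close to $\bar f$ and agree near the corners. Hence
\begin{equation}\label{chart}
|\delta\zeta_j|\le C\big(|\delta H|+|\chi_j(\tilde\zeta_j)-\chi_j(\zeta_j)|\big).
\end{equation}
Define
$$\Pi(e,s)\triangleq\big(\Lambda\Delta(e,s),\chi_1(\zeta_1),\dots,\chi_N(\zeta_N)\big)\in\R^D,\qquad D=2nJ+1+N(2n-m-1).$$
By \eqref{half} and \eqref{chart}, $C|\delta\Pi|$ bounds $|\delta\Delta|$ and all $|\delta\zeta_j|$. It also bounds $|\delta s_0|$, since $s_0=|p(\tau_1)|$. By Lemma \ref{simple} $(ii)$, it bounds $|\tilde z(\tilde\tau_j\pm\sigma)-z(\tau_j\pm\sigma)|$.

Thus $C|\delta\Pi|$ bounds the differences at both ends of each link. The durations of the links are the numbers $s_j^\pm$, so Lemma \ref{pert} yields \eqref{crit}. Finally,
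$$D-K-K'=N(2n-m-1)-(2n-2)J=2n-2-N(m-1)<0.$$
Lemma \ref{count} now gives the first bound.

\vskip 5pt
\noindent{\it Step 6. We treat the fixed target.}

Reversing time replaces $(f,u,p)$ by $(-f,-u,-p)$, so we may assume $x(0)=0$ instead of $x(T)=0$. Let $N(m-1)>n-1$. Add a parameter $s_0^-$, the time $\beta_0\triangleq\tau_1-\sigma-s_0^-$, the link $[\beta_0,\tau_1-\sigma]$ and the gap $[0,\beta_0]$. Include $(Y_0,Q_0)\triangleq z(\beta_0)$ in $\Delta$, and add $\beta_0$ to $L$.

For this gap, $y_0=\delta X_0=0$. So the middle term of \eqref{tele} is absent for $j=0$, and neither $p(0)$ nor $r_0$ is needed. Steps 2--5 go through, with $w_0=\delta Y_0$ and the single new component $w_0+\kappa^2\delta Q_0$ in $\Lambda$. Thus $D$ increases by $n$, and $K+K'$ by $2n-1$. We get $D-K-K'=n-1-N(m-1)<0$, which proves the second bound.
\end{proof}

\subsection{Proof of Theorem \ref{T2}}

Here $f=Ax+B\varphi$ and $G=BR$. The \emph{order} of $p\ne0$ is the least $k$ with $B^\top(A^\top)^kp\ne0$. It exists by controllability. Let $\Sigma_k$ be the set of $(x,p)$ with $p$ of order $k$. It is an open subset of a linear space, whose dimension is at most $2n-m$ when $k\ge1$.

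\begin{lemma}\label{order}
For system \eqref{fl}, and for any nonzero solution $p$ of the adjoint equation, the zeros of $B^\top p$ are isolated. Moreover, for every $k\ge0$, the Lipschitz estimate of Lemma \ref{simple} $(ii)$ holds, on each side of $t=0$, for extremals with $z(0),\tilde z(0)\in\Sigma_k$ near a given point of $\Sigma_k$.
\end{lemma}

\begin{proof}
The adjoint equation is $p'=-A^\top p-W(x,u)B^\top p$, where $W\triangleq D_x(\varphi+Ru)^\top$. Let $p(0)$ have order $k$. Duhamel's formula and Gronwall's inequality give $B^\top p(t)=O(|t|^k)$. The bounded function $b(t)\triangleq t^{-k}B^\top p(t)$ satisfies
$$b(t)=\sum_{i\ge k}\frac{t^{i-k}}{i!}B^\top(-A^\top)^ip(0)-\int_0^t\Big(\frac rt\Big)^kB^\top e^{-A^\top(t-r)}W(x,u)\,b(r)\,dr.$$
So $b$ is bounded away from $0$ for small $t$, locally uniformly in the data. This proves the first assertion.

For an extremal, $u=(\mathrm{sgn}\,t)^kR^\top b/|R^\top b|$. Comparing two extremals in the supremum norm over $0<\pm t\le\sigma$, we get
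$$\|\delta u\|\le C\big(\|\delta b\|+\|\delta z\|\big),\qquad\|\delta b\|+\|\delta z\|\le C|\delta z(0)|+C\sigma\big(\|\delta b\|+\|\delta z\|+\|\delta u\|\big).$$
For small $\sigma$, the second assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
By ($\mathbf a_1$), it suffices to bound the number of zeros of $h$ in $(0,T)$. This number is finite by Lemma \ref{order}. Fix $N$ with $N(m-1)>2n-2$, a rational $T$, and orders $k_1,\dots,k_N\ge1$. Define the Borel set $\mathcal E$ as before, with two changes: $\varphi\in C^\infty(\R^n;\R^m)$ replaces $f\in\mathcal G$, and the $\tau_j$ are consecutive zeros of $h$ with $\zeta_j=z(\tau_j)\in\Sigma_{k_j}$.

There are now no gaps. The links are the $N-1$ regular intervals $[\tau_j+\sigma,\tau_{j+1}-\sigma]$. By Lemma \ref{order}, the second part of Lemma \ref{pert} applies to them. It gives $K=(N-1)(2n-2)$ perturbations $BR\varphi_i$, which are perturbations of $\varphi$. The only extra parameter is the scale $s_0$, so $K'=1$.

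On $\Sigma_{k_j}$ we have $H=p\cdot Ax$, and $A^\top p\ne0$ because $k_j\ge1$. So $H$ can be completed to a chart $(H,\chi_j)$ of $\Sigma_{k_j}$. Let $\Pi\triangleq(H,\chi_1(\zeta_1),\dots,\chi_N(\zeta_N))$. As in Step 5, Lemmas \ref{order} and \ref{pert} give \eqref{crit}. Moreover $D\le1+N(2n-m-1)$, so
$$D-K-K'\le2n-2-N(m-1)<0.$$
Lemma \ref{count} gives the first bound.

For the second bound, reverse time, so that $x(0)=0$, and let $N(m-1)>n-1$. Take the first $N$ zeros in $(0,T)$, and fix also the order $k_0\ge0$ of $p(0)$. Add the corner $[0,\sigma]$ and the link $[\sigma,\tau_1-\sigma]$. In $\Pi$, replace $H$ by $p(0)$, which determines $H$ in a Lipschitz way. Then $D\le n+N(2n-m-1)$ and $K=N(2n-2)$, so $D-K-K'\le n-1-N(m-1)<0$.
\end{proof}

\subsection{Proof of Theorem \ref{T3} $(i)$}

The sets used below are defined by analytic equations and inequalities. Such a set is a countable union of analytic submanifolds. If the fibres of its projection to $\R^a$ have dimension at most $b$, then its dimension is at most $a+b$ (see \cite{DM}). If its dimension is less than $n^2+nm$, its projection to the space of pairs $(A,B)$ is a $\sigma$-compact null set, hence meagre.

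We may assume that $A$ has simple eigenvalues. Let $N=N_0+1$, and suppose that $B^\top e^{A^\top t}p_0$ vanishes at $t_1<\dots<t_N$. We may normalize $t_1=0$ and $|p_0|=1$. Put $p_j\triangleq e^{A^\top t_j}p_0$.

\vskip 5pt
\noindent{\it Case 1. The vectors $p_1,\dots,p_N$ are independent.} Given $(A,p_0,t_2,\dots,t_N)$, the matrix $B$ satisfies $Nm$ independent linear equations. So the set of all data has dimension at most
$$n^2+(n-1)+(N-1)+nm-Nm<n^2+nm,$$
because $N(m-1)>n-2$.

\vskip 5pt
\noindent{\it Case 2. For some $k\ge1$, the vectors $p_1,\dots,p_k$ are independent and $p_{k+1}=\sum_{j\le k}c_jp_j$.} The entire function $\psi(\lambda)\triangleq e^{\lambda t_{k+1}}-\sum_{j\le k}c_je^{\lambda t_j}$ is not identically zero. It depends on the $2k$ real parameters $c_1,\dots,c_k,t_2,\dots,t_{k+1}$, and $\psi(A^\top)p_0=0$. Fix the number $r\triangleq\dim\ker\psi(A^\top)$.

Given $\psi$, exactly $r$ eigenvalues of $A$ are zeros of $\psi$. So the characteristic polynomial of $A$ is divisible by one of countably many real polynomials of degree $r$. On matrices with simple eigenvalues, the map to the characteristic polynomial is a submersion. Hence $A$ lies in a set of dimension at most $n^2-r$. Next, $p_0$ lies in a sphere of dimension $r-1$, and $B$ satisfies $km$ independent linear equations. The total dimension is at most
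$$2k+(n^2-r)+(r-1)+nm-km<n^2+nm,$$
because $m\ge2$.

There are finitely many choices of $(k,r)$, so the bound on the zeros follows. Switching points are zeros of $h(t)=B^\top e^{-A^\top t}p(0)$, so they obey the same bound.\qed

\section{Examples}\label{examples}

\subsection{Examples proving Theorem \ref{T1} $(ii)$}

Let $d\triangleq n-1$. After a linear change of variables, $x=(s,y)\in\R\times\R^d$ and $Gu=(0,B_0u)$, where $B_0u=\sum_{i\le m}u_ie_i$. We treat two cases together. In the \emph{free case}, $N=[2d/(m-1)]$. In the \emph{fixed case}, $N=[d/(m-1)]$ and we require $x(0)=0$; time reversal then gives $x(T)=0$.

For the drift $f=(1+\varepsilon\ell(s,y),\,g(s,y))$ with $\varepsilon>0$, and for $p=(\eta,\varepsilon q)$, the extremal equations are
\begin{equation}\label{resc}
\begin{gathered}
s'=1+\varepsilon\ell,\qquad y'=g+B_0u,\qquad u\cdot B_0^\top q=|B_0^\top q|,\\
\eta'=-\varepsilon(\eta\ell_s+q\cdot g_s),\qquad q'=-\eta\ell_y-g_y^\top q.
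\end{gathered}
\end{equation}
They also make sense for $\varepsilon=0$. We will choose $(\ell,g)$ so that, for all $(\varepsilon,\hat\ell,\hat g)$ near $(0,\ell,g)$, they have a solution on $[0,N]$ with $N$ simple switching points, which is optimal if $\varepsilon>0$. Fixing a small $\varepsilon>0$ then gives the required open set of drifts.

\vskip 5pt
\noindent{\it Step 1. We construct a reference solution for $\varepsilon=0$.}

Put $t_j\triangleq j-\frac12$ for $1\le j\le N$, and $\bar y_1(t)\triangleq\int_0^t\mathrm{sgn}\cos(\pi r)\,dr$. Let $k(t)\triangleq\lambda_1\cos\pi t-k_0(t)$, where $k_0$ is a polynomial that agrees with $\int_0^t\bar y_1$ at the points $t_j$. For large $\lambda_1$, the function $\bar q_1(t)\triangleq\int_0^t\bar y_1+k(t)$ has the sign of $\cos\pi t$ on $[0,N]$, and its zeros are simple. Set $\bar y=\bar y_1e_1$, $\bar q=\bar q_1e_1$, and
\begin{align*}
g&\triangleq\mathsf A(s)(y-\bar y(s)),\\
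\ell&\triangleq-\tfrac12|y|^2-k'(s)y_1-\lambda_2s^2-\bar q(s)\cdot g-\tfrac12(y-\bar y(s))\cdot\mathsf S(s)(y-\bar y(s)).
\end{align*}
The smooth matrices $\mathsf A$ and $\mathsf S=\mathsf S^\top\ge0$ will have compact support in $(0,N)\setminus\bigcup_j[t_j-\sigma,t_j+\sigma]$. The number $\lambda_2$, which does not affect \eqref{resc} at $\varepsilon=0$, is chosen last. For all such choices, $(s,y,\eta,q)=(t,\bar y,1,\bar q)$ solves \eqref{resc} at $\varepsilon=0$. Between the $t_j$, the linearization in $(y,q)$ is
\begin{equation}\label{jac}
\delta y'=\mathsf A\delta y+|\bar q_1|^{-1}\sum_{i=2}^m\delta q_i\,e_i,\qquad\delta q'=(I+\mathsf S)\delta y-\mathsf A^\top\delta q.
\end{equation}

\vskip 5pt
\noindent{\it Step 2. We reduce persistence to a transversality condition.}

Write $Z=(s,y,\eta,q)$. The derivative of $B_0^\top q$ is a function $b(Z)$ that does not involve $u$, and it is nonzero at the reference switching points. So a solution issuing from a nearby point $\zeta\in\{B_0^\top q=0\}$ has the control
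$$u(t)=\mathrm{sgn}(t)\,\frac{\int_0^1b(Z(rt))\,dr}{\big|\int_0^1b(Z(rt))\,dr\big|}.$$
With this substitution, the integral form of \eqref{resc} is a smooth contraction on a short time interval. Its solution $Z(t,\zeta)$ is $C^1$ for $t\ne0$, satisfies $\partial_\zeta Z=I+O(t)$, and is continuous in $(\varepsilon,\ell,g)$.

For $\omega_j=(\zeta_j,\tau_j)$, put $F_j^\pm(\omega_j)\triangleq Z(t_j\pm\sigma-\tau_j,\zeta_j)$. A solution with simple switching points $\tau_1,\dots,\tau_N$ is obtained by solving
\begin{equation}\label{match}
\Gamma_j(F_j^+(\omega_j))=F_{j+1}^-(\omega_{j+1})\qquad(1\le j<N),
\end{equation}
where $\Gamma_j$ is the regular flow over $I_j\triangleq[t_j+\sigma,t_{j+1}-\sigma]$. In the fixed case, add the equation $j=0$. Here $I_0\triangleq[0,t_1-\sigma]$, and $F_0^+(\omega_0)$ is the point with $s=0$, $y=0$ and $(\eta,q)=\omega_0$. By Brouwer's degree, the reference solution of \eqref{match} persists if the linearization of \eqref{match} at $\varepsilon=0$ is onto.

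The $s$ and $\eta$ components of \eqref{match} say that $s_j-\tau_j$ and $\eta_j$ do not depend on $j$ (with $s_0-\tau_0=0$ in the fixed case). These linear equations are independent. It thus suffices to consider the $(y,q)$ components, restricted to $s_j=\tau_j$ and $\eta_j=1$.

With this restriction and for small $\sigma$, the maps $F_j^\pm$ $(j\ge1)$ are immersions into $\R^{2d}$ of codimension $m-1$. Indeed, as $\sigma\to0$, their derivative in $\tau_j$ tends to $-(\bar y',\bar q')(t_j^\pm)$, which is not in $\{B_0^\top q=0\}$. Fix such a $\sigma$. Near the reference point, these maps do not depend on $\mathsf A$ and $\mathsf S$.

Let $M_j$ be the fundamental matrix of \eqref{jac} over $I_j$. Start from $V_1\triangleq\mathrm{Im}\,dF_1^+$ in the free case, and from $V_0\triangleq\{0\}\times\R^d$ in the fixed case. Put $V_{j+1}\triangleq dF_{j+1}^+(dF_{j+1}^-)^{-1}(M_jV_j)$. The linearized equations can be solved one after another if
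\begin{equation}\label{trans}
M_jV_j+\mathrm{Im}\,dF_{j+1}^-=\R^{2d}\quad\mbox{for each }j<N.
\end{equation}
Each use of \eqref{trans} lowers $\dim V_j$ by $m-1$. So, by the choice of $N$, we have $\dim V_j\ge m-1$ for $j<N$ as long as \eqref{trans} holds for the preceding indices.

\vskip 5pt
\noindent{\it Step 3. We choose $\mathsf A$ and $\mathsf S$ on each $I_j$ in turn so that \eqref{trans} holds.}

Let $\Phi$ be the fundamental matrix over $I_j$ when $\mathsf S=0$ and $\mathsf A$ is a constant matrix with cyclic vector $e_2$. Suppose that $\delta y$ vanishes at both ends of $I_j$. Integrating $(\delta y\cdot\delta q)'$ gives $\delta y\equiv0$ and $\delta q_2\equiv0$, and then cyclicity gives $\delta q\equiv0$. So the upper right block of $\Phi$ is invertible.

Consider the group of matrices
$$P(L,S)\triangleq\begin{pmatrix}L&0\\SL&L^{-\top}\end{pmatrix},\qquad L\in GL_d(\R),\quad S=S^\top.$$
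A symplectic matrix $\left(\begin{smallmatrix}M_{11}&M_{12}\\M_{21}&M_{22}\end{smallmatrix}\right)$ with $M_{12}$ invertible equals
$$P(M_{12},M_{22}M_{12}^{-1})\begin{pmatrix}0&I\\-I&0\end{pmatrix}P(I,M_{12}^{-1}M_{11}).$$
Hence the products $P(L_1,S_1)\Phi P(L_0,S_0)$ fill an open subset of the symplectic group.

That group acts transitively on the projective space of covectors, and the annihilators of $V_j$ and $\mathrm{Im}\,dF_{j+1}^-$ have dimensions adding up to at most $2d$. By parametric transversality, almost every symplectic matrix therefore satisfies \eqref{trans}. So some minor expressing \eqref{trans} is a nonzero rational function of $(L_0,S_0,L_1,S_1)$. It is nonzero at some point with $L_i$ close to $I$ and $S_i>0$.

The corresponding product is a limit of admissible matrices $M_j$. Indeed, a short pulse of $\mathsf A$ with integral $\log L$, followed by a short pulse of $\mathsf S$ with integral $S$, produces $P(L,S)$ in the limit. The constant matrix $\mathsf A$ can be approximated in $L^1$ by compactly supported ones. Since \eqref{trans} is an open condition, it can be achieved.

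\vskip 5pt
\noindent{\it Step 4. We prove optimality, by Mangasarian's concavity argument \cite{Man}.}

Let $\mathbb B$ be a closed ball whose interior contains all trajectories of $s'=1$, $y'=g+B_0u$ on $[0,N]$ with $|x(0)|\le1$. The Hessian in $y$ of $\ell+\bar q(t)\cdot g$ is at most $-I$. Choose $\lambda_2$ so large that its full Hessian in $(s,y)$ is negative definite on $\mathbb B$, for all $t\in[0,N]$.

Now take $(\varepsilon,\hat\ell,\hat g)$ close to $(0,\ell,g)$ with $\varepsilon>0$, and let $(x,p)$ be the extremal given by Steps 2 and 3. All trajectories from $x(0)$ stay in $\mathbb B$ up to time $N$. The function $p(t)\cdot f$ is concave on $\mathbb B$, and $p(t')\cdot x'(t)\ge\frac12$ for all $t,t'\in[0,N]$.

For any trajectory $\hat x$ from $x(0)$, concavity and \eqref{pmp} give $(p\cdot(\hat x-x))'\le0$. If $\hat x(T')=x(N)$ with $T'<N$, then
$$0\ge p(T')\cdot\big(x(N)-x(T')\big)\ge\tfrac12(N-T'),$$
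which is absurd. So $x$ is optimal.\qed

\subsection{Two linear examples}\label{exlin}

Let $(A,B)$ be controllable, $p_0\ne0$, $T>0$ and $h(t)=B^\top e^{-A^\top t}p_0$. As in \cite[Section 3]{QWY}, the control $u=h/|h|$ steers $x_0\triangleq-\int_0^Te^{-At}Bu\,dt$ to the origin optimally. Indeed, if a control $v$ does so in time $T'$, then $\int_0^T|h|=-p_0\cdot x_0=\int_0^{T'}h\cdot v$, whence $T'\ge T$.

\vskip 5pt
\noindent{\bf Example proving Theorem \ref{T3} $(ii)$.} Take the direct sum of a harmonic oscillator, driven by $u_1$, and $m-1$ chains of integrators, driven by $u_2,\dots,u_m$. Let the chains have lengths $n_i\ge N_0$ with $\sum n_i=n-2$. This pair is controllable. As $p_0$ varies, $h_1$ is an arbitrary combination of $\sin t$ and $\cos t$, and each other $h_i$ is an arbitrary polynomial of degree less than $n_i$.

At $h=(\sin t,0,\dots,0)$ and $t_j=j\pi$, the map $(p_0,t_1,\dots,t_{N_0})\mapsto(h(t_j))_j$ vanishes. It is a submersion there: the $t_j$ move the first components, and interpolation moves the others. So for every nearby pair $(A,B)$, some $h$ has $N_0$ simple zeros near the points $j\pi$. Take $T=(N_0+1)\pi$.\qed

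\vskip 5pt
\noindent{\bf Example on ($\mathbf c_2$).} Let $n=2m$, let $A=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$ with distinct real $\lambda_i$, and let $p_0=(1,\dots,1)^\top$. Fix $0<t_1<\dots<t_m<T$. By Rolle's theorem, a nontrivial sum $\sum_j(c_j\lambda-c_j')e^{-\lambda t_j}$ has at most $2m-1$ real zeros. Hence $V\triangleq\mathrm{span}\{e^{-At_j}p_0\}$ has dimension $m$, and no nonzero $w\in V$ satisfies $Aw\in V$.

Choose $B$ with $\ker B^\top=V$. Then $\mathrm{rank}(B,AB)=n$, and each $t_j$ is a simple zero of $h$. The optimal control has at least $m\ge2$ switching points, although $\tilde{\mathrm q}_{A,B}-1=1$ and $\mathrm d_A=+\infty$.

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{simple}]
Put the zero at $t=0$. We work on $t>0$; for $t<0$, reverse time, which replaces $(a,\Omega)$ by $(-a,-\Omega)$. Write $\rho=|h|$, and let $a_0,\Omega_0$ be the values of $a,\Omega$ at $z(0)$. We use the polar coordinates of \cite{AB}: where $\rho>0$,
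$$\rho'=a\cdot u,\qquad\rho u'=\Xi(z,u)\triangleq a+\Omega u-(a\cdot u)u.$$

\noindent{\it Step 1. We prove $(i)$.} Suppose that $\rho\ge ct$, and that $a_0+\Omega_0v=\lambda v$, where either $|v|=1$ and $\lambda>0$, or $|v|\le1$ and $\lambda=0$. By skew-symmetry,
$$(\rho-v\cdot h)'=(u-v)\cdot(a_0+\Omega_0u)+O(t)=\lambda(u-v)\cdot v+O(t)\le Ct.$$
Hence $\rho(1-u\cdot v)\le Ct^2$, and so
\begin{equation}\label{lim}
|u(t)-v|^2\le Ct.
\end{equation}
If the zero is simple and \eqref{AB} fails, then \eqref{lim} with $\lambda=0$ gives $h'(t)\to0$. This is a contradiction.

Conversely, assume \eqref{AB}. By separation, there are a unit vector $\nu$ and $c>0$ with $\nu\cdot(a+\Omega v)\ge c$ for all $v\in B_1(0)$, and this persists for nearby points and drifts. Hence $c|t|\le\rho\le C|t|$.

The norm of $(\lambda I-\Omega_0)^{-1}a_0$ tends to $0$ as $\lambda\to\infty$. It exceeds $1$ for small $\lambda>0$, since otherwise a limit point would violate \eqref{AB}. So there is a unit vector $u^+$ with $a_0+\Omega_0u^+=\lambda u^+$ and $\lambda=a_0\cdot u^+\ge c$. By \eqref{lim}, $u(0^+)=u^+$, and $\nu\cdot u^+>0$. In the same way $u(0^-)$ exists and $\nu\cdot u(0^-)<0$.

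\vskip 5pt
\noindent{\it Step 2. We prove the Lipschitz estimate in $(ii)$.} The constants of Step 1 are locally uniform. Let $U$ and $Z$ be the suprema of $|\tilde u-u|$ and $|\tilde z-z|$ over $(0,\sigma]$. Then $|\tilde\rho-\rho|\le Ct(U+Z)$. Since $\Xi(\tilde z(0),\tilde u^+)=0$, inequality \eqref{lim} gives $|\Xi(\tilde z,\tilde u)|\le C\sqrt\sigma$. For small $\sigma$ and small neighbourhoods, it also gives
$$(u-\tilde u)\cdot\big(\Xi(z,u)-\Xi(z,\tilde u)\big)=-\tfrac12\,a\cdot(u+\tilde u)\,|u-\tilde u|^2\le-\tfrac c2|u-\tilde u|^2.$$
Therefore, almost everywhere,
$$|u-\tilde u|'\le\frac1\rho\Big(-\frac c2|u-\tilde u|+CZ+C\sqrt\sigma\,U\Big).$$
Integrate from $t_0$ and let $t_0\to0^+$. Since $\int_0dt/\rho=\infty$ and $|u-\tilde u|\le2$, the initial value drops out, and $U\le CZ+C\sqrt\sigma\,U$. The equations for $z$ give $Z\le|\tilde z(0)-z(0)|+C\sigma(U+Z)$. For small $\sigma_0$, these two inequalities imply $Z\le2|\tilde z(0)-z(0)|$.
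\end{proof}

\end{document}
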